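# Regret Characterization for Contextual Linear Control with Offline Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual linear control, each episode begins with a context that determines an unknown and possibly unstable linear system. Existing guarantees require the system to depend linearly on known features of the context. We allow an arbitrary function class $\mathcal F$, accessed only through offline regression, and we assume no stabilizing controller. We study two cost models. For quadratic costs (Model I), we obtain regret $O(\sqrt{mT\log|\mathcal F|})$ over $T$ steps with $m$ inputs, plus a stabilization term that is exponential in the dimension but only polylogarithmic in the number of episodes. Lower bounds show that the leading term is optimal up to system constants and that an exponential term is unavoidable. For convex Lipschitz costs (Model II), we obtain square-root regret against the best affine controller of bounded gain, with a polynomial leading coefficient. Both algorithms make polylogarithmically many oracle calls and otherwise solve only tractable optimization problems.

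## 1 Introduction

Linear control is the basic model of reinforcement learning with continuous states and actions. Learning to control one unknown system is well understood: efficient algorithms attain square-root regret for quadratic costs (Cohen et al., 2019; Mania et al., 2019; Simchowitz and Foster, 2020) and for convex costs (Plevrakis and Hazan, 2020; Cassel et al., 2022).

In many applications, however, the system changes between episodes. A robot lifts a new payload, or a dosing device meets a new patient. The learner sees a description of the instance, called the *context*, and may never see that context again. It must learn the map from contexts to dynamics.

Du et al. (2019) proved square-root regret when this map is linear. For contextual bandits and finite contextual MDPs, linearity is unnecessary, because learning reduces to offline regression over any realizable class (Simchi-Levi and Xu, 2022; Qian et al., 2024). To our knowledge, neither such a reduction nor the minimax regret is known for linear control. The main obstacle is instability. Regression is accurate only on average over contexts, and a poorly fitted context can be exponentially expensive.

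We give the reduction for two models.

- Model I has quadratic costs, and the benchmark is the optimal policy of each context.
- Model II has convex Lipschitz costs, and the benchmark is the best affine controller of bounded gain for each context.

Our contributions are as follows.

**Audited control.** We separate proposing a controller from checking that it stabilizes the system. Proposals improve at a square-root rate, whereas checks are learned at a fast rate. As a result, the number of destabilized episodes grows only polylogarithmically.

**Exploration without curvature.** For Model II, we explore a convex set of closed-loop responses that is shared by all models. This makes successive estimates comparable, even when they are badly wrong on the current context.

**Upper and lower bounds.** For Model I, we determine the leading term of the minimax regret with no logarithmic gap, and we show that the price of stabilization is additive. For Model II, we obtain square-root regret with the same additive structure.

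## 2 Related Work

**Control with contexts.** Du et al. (2019) treat linear context maps under boundedness assumptions on the trajectories. The model of Kakade et al. (2020) also covers dynamics that are linear in known features. Both optimize over a confidence set, which is a nonconvex problem. We need neither linearity nor confidence sets.

**Online control of one system.** Certainty equivalence with input noise is optimal for quadratic costs (Mania et al., 2019; Simchowitz and Foster, 2020). Plevrakis and Hazan (2020) and Cassel et al. (2022) use directed exploration for convex costs. These works assume stability or a stabilizing controller. Chen and Hazan (2021) remove that assumption for controllable systems and show that an exponential cost is necessary. Applying their method separately to each context would incur this cost in every episode.

**Reductions to offline regression.** Xu and Zeevi (2020), Simchi-Levi and Xu (2022), and Qin and Zhang (2026) give reductions for contextual bandits. Qian et al. (2024) and Levy et al. (2026) treat finite contextual MDPs, and Deng et al. (2024) treat linear contextual MDPs. Rewards are bounded in all of these works, so a rare large error is cheap. Converting an offline estimator into an online one would control such errors, but this conversion is not efficient in general (Foster et al., 2024).

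## 3 Preliminaries and Problem Formulation

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The symbol $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. With the parameters defined below, $\mathrm{poly}$ stands for $(\kappa dH\log(N\Lambda))^{O(1)}$, and $a\lesssim b$ means $a\le\mathrm{poly}\cdot b$.

### 3.1 Contextual Linear Systems

There are $N\ge2$ episodes of $H\ge2$ steps, and $T=NH$. States lie in $\mathbb R^n$, inputs lie in $\mathbb R^m$, and $d=n+m$. Each episode reveals a context $c$, drawn independently from an unknown distribution. The system is $\Theta_*=f_*(c)=[A\ B]$, and
$$x_1=w_0,\qquad x_{h+1}=\Theta_*z_h+w_h,\qquad z_h=(x_h,u_h),$$
with independent $w_h\sim\mathcal N(0,I)$. The learner observes $x_1,\dots,x_{H+1}$ and pays known costs $\ell_h(c,z_h)$.

The learner is given a class $\mathcal F\ni f_*$ and a number $\kappa\ge2$ such that $\|f(c)\|\le\kappa$ for all $f\in\mathcal F$ and all $c$. For a benchmark $C_*(c)$, the regret is
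$$\mathrm{Reg}=\mathbb E\sum_{k=1}^N\Big[\sum_{h=1}^H\ell_h(c_k,z_{k,h})-C_*(c_k)\Big].$$

We describe controllers by their intended closed-loop responses, as in system level synthesis (Anderson et al., 2019). Stack $z=(z_1,\dots,z_H)$ and $w=(w_0,\dots,w_{H-1})$, and let
$$D_\Theta z=(x_1,\ x_2-\Theta z_1,\ \dots,\ x_H-\Theta z_{H-1}).$$
The dynamics then read $D_{\Theta_*}z=w$.

A *plan* is a matrix $\Psi=[\Phi\ \varphi]$ representing the trajectory $\Phi w+\varphi$. Here $\Phi$ is block lower triangular with $d\times n$ blocks, and the state part of each diagonal block is $I$. Let $\mathcal P$ be the convex set of plans with $\|\Phi\|\le\gamma$ and $\|\varphi\|\le\gamma\sqrt H$, where $\gamma$ is set in Section 3.2. With $\Psi_h$ denoting the $h$-th block row, define
$$r_\Theta(\Psi)=\|D_\Theta\Psi-[I\ 0]\|_F,\qquad \|\Delta\|_\Psi^2=\sum_h\|\Delta\Psi_h\|_F^2 .$$
We call $r_\Theta$ the *residual* and write $r_*=r_{\Theta_*}$. Then
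$$|r_\Theta(\Psi)-r_*(\Psi)|\le\|\Theta-\Theta_*\|_\Psi\le\gamma\sqrt{2H}\,\|\Theta-\Theta_*\|_F. \tag{1}$$

To *run* $(\Psi,\sigma)$ with $\sigma\in[0,1]$, proceed as follows at step $h$. Choose $\hat w_{h-1}$ so that the state part of $(\Phi\hat w+\varphi)_h$ equals $x_h$. Then play its input part plus $\sigma\nu_h$, with fresh $\nu_h\sim\mathcal N(0,I)$. The *null plan* has block diagonal $\Phi$, zero input part and $\varphi=0$, so it plays $u_h=\sigma\nu_h$.

### 3.2 Two Cost Models

**Definition 1 (Model I: quadratic costs).** The cost is $x^\top Qx+u^\top Ru$, where $I\preceq Q(c),R(c)\preceq\kappa I$. For $\Theta=[A\ B]$, let $P_{H+1}=0$ and
$$K_h=-(R+B^\top P_{h+1}B)^{-1}B^\top P_{h+1}A,\qquad L_h=A+BK_h,$$
$$P_h=Q+K_h^\top RK_h+L_h^\top P_{h+1}L_h .$$
We assume $P_h(\Theta_*)\preceq\kappa I$ for all $h$ and $c$. The benchmark is the optimal expected cost $C_*(c)=\sum_h\operatorname{tr}P_h(\Theta_*)$. We set $\gamma=6\kappa^2$.

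**Definition 2 (Model II: convex costs).** Each $\ell_h(c,\cdot)$ is convex, $1$-Lipschitz and zero at the origin. We set $\gamma=\kappa$ and $J(\Psi)=\mathbb E\sum_h\ell_h(c,(\Phi w+\varphi)_h)$. The benchmark is
$$C_*(c)=\min\{J(\Psi):\Psi\in\mathcal P,\ r_*(\Psi)=0\},$$
and we assume that this set is nonempty.

Thus Model II competes with every causal affine controller whose true closed-loop response lies in $\mathcal P$. Both models require only the true system to be stabilizable.

### 3.3 Regression Oracle and Backup Policy

**Assumption 1.** There is a known $\zeta\ge1$ with the following property. Given $k\le N$ independent episodes from a fixed context-dependent policy, the oracle returns $\hat f$ with $\|\hat f(c)\|\le\kappa$ and
$$\mathbb E\min\Big\{1,\sum_h\|(\hat f(c)-f_*(c))z_h\|^2\Big\}\le\zeta/k .$$
The expectation is over the sample and a fresh episode from the same policy. We need this only for the policies that our algorithms run.

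For finite $\mathcal F$ with $|\mathcal F|\ge2$, least squares gives $\zeta=18\log|\mathcal F|$. Appendix D proves this and extends it to covering numbers.

A *$\Lambda$-backup*, with $\Lambda\ge2$, is a policy that uses only the current episode and, when started at any step $h$ from any state $x$, satisfies
$$\mathbb E\sum_{t\ge h}\|z_t\|^2\le\Lambda(1+\|x\|^2).$$
A known stabilizing controller can serve as a backup, but none is required.

**Proposition 1.** In both models there is a polynomial-time backup with $\Lambda=2^{O(d\kappa^2\log^2\kappa)}H^2$.

The construction is in Appendix E.

## 4 Model I: Quadratic Costs

**Technical Challenge.** Square-root regret permits input noise of variance about $N^{-1/2}$. The mean squared error of the fitted system is then also about $N^{-1/2}$. This allows a constant error on an $N^{-1/2}$ fraction of the contexts, each of which may cost $\Lambda$. The usual analysis of certainty equivalence therefore gives a leading term of order $\Lambda\sqrt N$.

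### 4.1 Algorithm

**Guard.** Let $\rho=(\kappa dH\log(N\Lambda))^C$ for a large $C$. The guard *fires* at the first $h<H$ with $\|z_h\|>\rho$. We then play $u_{h+1}\sim\mathcal N(0,I)$ and run the backup from step $h+2$.

**Proposal, audit and fallback.** We keep three estimates. The planner $f^P$ proposes a plan or abstains, written $\bot$. The auditor $f^A$ accepts a proposal if its residual is small. Otherwise we run a plan computed from $f^F$, with the noise level $\sigma_*=(mH)^{-1/2}$, which does not shrink over time.

> **Algorithm 1 (Audited control).**
> Input: proposal rules $p_j$, noise levels $\sigma_j$, fallback rule $\Psi^{\rm fb}$.
> Set $f^P=f^A=f^F=0$, and stop after $N$ episodes.
>
> - For epoch $j=0,1,\dots$:
>   - For block $b=0,\dots,j$:
>     - For segment $s=0,\dots,b$:
>       - In each of $2^s$ episodes, observe $c$ and draw $\Psi\sim p_j(c,f^P(c))$. If $\Psi\ne\bot$ and $r_{f^A(c)}(\Psi)\le1/4$, *accept* and run $(\Psi,\sigma_j)$. Otherwise *reject* and run $(\Psi^{\rm fb}(c,f^F(c)),\sigma_*)$. Use the guard in both cases.
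>       - Set $f^F$ to the oracle's fit on this segment.
>     - Set $f^A\leftarrow f^F$.
>   - Set $f^P\leftarrow f^F$.

**Remark 1.** The distribution of proposals is fixed within an epoch, and the distribution of rejections is fixed within a block. Hence the auditor and the fallback are each used on the distribution on which they were trained. This is why their error probabilities decay at the fast rate $\zeta/k$.

**Planning and exploration.** Call $\Theta$ *admissible* if $P_h(\Theta)\preceq2\kappa I$ for all $h$. In that case, let $\Psi(\Theta)$ be the response of the feedback $u_h=K_h(\Theta)x_h$ on the model $\Theta$. For admissible $\Theta$, both the proposal and the fallback are $\Psi(\Theta)$. Otherwise the proposal is $\bot$ and the fallback is the null plan. We set
$$\sigma_j^2=\min\Big\{\sigma_*^2,\ \sqrt{\zeta/(mH2^j)}\Big\}.$$

### 4.2 Theoretical Analysis

The proofs for this section are in Appendices A and B.

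**Theorem 1.** In Model I, under Assumption 1, Algorithm 1 satisfies
$$\mathrm{Reg}\le\kappa^{O(1)}\sqrt{mT\zeta}+\mathrm{poly}\cdot\Lambda\zeta .$$
It makes $O(\log^3N)$ oracle calls, and the guard fires in $\lesssim\zeta$ episodes in expectation. In particular, least squares and Proposition 1 give
$$\mathrm{Reg}\le\kappa^{O(1)}\sqrt{mT\log|\mathcal F|}+2^{O(d\kappa^2\log^2\kappa)}(H\log N)^{O(1)}\log|\mathcal F| .$$

**Theorem 2.** Let $\kappa=17$, let $M$ be a positive integer, and let $N\ge40M$. In Model I with $M$ equally likely contexts, the following hold.

(a) If $T\ge m^2M$, there is a class with $\log_2|\mathcal F|=mM$ on which every algorithm has worst-case regret $\Omega(\sqrt{mT\log|\mathcal F|})$.

(b) If $n=m$ is sufficiently large and $H\ge n/100$, there is a class with $\log_2|\mathcal F|\le2n^3M$ on which every algorithm has worst-case regret at least $2^{\Omega(n)}M$, and hence at least $2^{\Omega(n)}\log|\mathcal F|$.

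These results compare with earlier work in three ways.

**(i)** They replace the linear context map of Du et al. (2019) by an arbitrary class and assume no bound on trajectories. For norm-bounded linear maps, least squares is convex, so the whole algorithm runs in polynomial time.

**(ii)** The leading term is optimal in $m$, $N$, $H$ and $\log|\mathcal F|$. It has no explicit dependence on the state dimension.

**(iii)** The exponential cost identified by Chen and Hazan (2021) is paid $\lesssim\log|\mathcal F|$ times, however many contexts occur.

If enumeration of $\mathcal F$ is allowed, the contexts need not be independent.

**Proposition 2.** For finite $\mathcal F$, an exponential-weights algorithm attains the regret bound of Theorem 1 against adaptively chosen contexts.

## 5 Model II: Convex Costs

**Technical Challenge.** Without curvature, a model error can cost its first power, and the analysis of undirected noise no longer gives square-root regret. Exploration must cover all nearly optimal controllers. However, the oracle supplies no confidence radius for the current context, and the optimal controller may be unstable in the fitted model.

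### 5.1 Algorithm

We use Algorithm 1 with $\sigma_j=0$ and the following rules.

**Penalized planning.** Let $L=32\kappa H\sqrt{n+1}$ and
$$F_\Theta(\Psi)=J(\Psi)+L\,r_\Theta(\Psi).$$
This function is convex on $\mathcal P$, and $\mathcal P$ does not depend on $\Theta$. In epoch $j$, put $F_j=F_{f^P(c)}$, $g_j=F_j-\min_{\mathcal P}F_j$ and $\varepsilon_j=\sqrt{\zeta/2^j}$.

**Design of the exploration distribution.** We seek a matrix $V$ for which the squared-norm bonus
$$b_V(\Psi)=\sum_h\|V^{-1/2}\Psi_h\|_F^2$$
is small relative to the weight $a(\Psi)=1+g_j(\Psi)/\varepsilon_j$. Start with $V=I/N$ and an empty list, and repeat two steps.

1. Maximize each entry of each $\pm V^{-1/2}\Psi_h$ over each convex set $\{\Psi\in\mathcal P:a(\Psi)\le2^l\}$. Here $l=1,2,\dots$, up to a level at which this set is all of $\mathcal P$.
2. If some maximum is at least $2^{l/2}$, append its maximizer $\Psi$ to the list and add $a(\Psi)^{-1}\sum_h\Psi_h\Psi_h^\top$ to $V$. Otherwise stop.

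To sample from $p_j$, choose $\Psi$ uniformly from the list and keep it with probability $1/a(\Psi)$. Otherwise propose a minimizer of $F_j$. Weighting by estimated gaps follows Zhu et al. (2022). The entrywise relaxation follows Cassel et al. (2022).

**Fallback.** Let $\Psi^{\rm fb}(c,\Theta)$ minimize $r_\Theta$ over $\mathcal P$. If the minimum exceeds $1/2$, use the null plan instead.

### 5.2 Theoretical Analysis

**Theorem 3.** In Model II, under Assumption 1, this algorithm satisfies
$$\mathrm{Reg}\lesssim\sqrt{N\zeta}+\Lambda\zeta .$$
It makes $O(\log^3N)$ oracle calls in total and solves $\mathrm{poly}$ convex programs of polynomial dimension per episode.

The proof is in Appendix C and treats the convex programs as solved exactly. In the episodic setting, the theorem extends the square-root rates of Plevrakis and Hazan (2020) and Cassel et al. (2022) to arbitrary context maps and to systems with no known stabilizer. Unlike in Theorem 1, we do not claim that the leading coefficient is optimal.

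## 6 Conclusion

We reduced contextual linear control to offline regression, without stabilizing controllers. For quadratic costs the leading term is minimax optimal up to a power of $\kappa$, and for convex costs the square-root rate is preserved. We have not determined the optimal dependence on $\kappa$, the dependence of the additive term on $H$, or the optimal polynomial factors in Model II.

# Appendix

**Notation.** We write $z^\circ$ for the trajectory of a plan run without the guard, and $z$ for the guarded trajectory with the same noise. The vector $z^\circ$ is Gaussian. Let $R^\circ(\Psi,\sigma)$ be the expected unguarded cost minus $C_*(c)$. In both models, $|\ell_h(c,z_h)|\le\kappa(1+\|z_h\|^2)$ and $|C_*(c)|\lesssim1$. Every model error $\Delta$ below has $\|\Delta\|\le2\kappa$, and hence $\|\Delta\|_F^2\le4\kappa^2n$.

## A Proof of Theorem 1

### A.1 Supporting Lemmas

Lemmas 1–3 hold in both models. The first rests on the robustness identity of system level synthesis.

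**Lemma 1.** Let $\Psi\in\mathcal P$ and $\sigma\in[0,1]$.

(a) If $r_*(\Psi)\le1/2$, then $\|\operatorname{Cov}z^\circ\|\le\kappa^{O(1)}$ and $\mathbb E\|z^\circ\|^2\le(\kappa dH)^{O(1)}$. If also $\sigma=0$, then $\mathbb E\|z^\circ-\Phi w-\varphi\|\le2\gamma r_*(\Psi)$.

(b) Whatever the residual, $\sum_h\mathbb E\|\Delta z_h^\circ\|^2\gtrsim\|\Delta\|_\Psi^2$ and $\sum_h\mathbb E\|\Delta z_h^\circ\|^2\ge H\sigma^2\|\Delta\|_F^2/(\gamma+2)^2$.

*Proof.* Let $E$ embed a sequence of inputs into trajectory space, so that $z^\circ=\Phi\hat w+\varphi+\sigma E\nu$. Write $D_\Theta\Psi=[I+S_\Theta\ \ v_\Theta]$, where $S_\Theta$ is strictly block lower triangular. For every $\Theta$,
$$(I+S_\Theta)\hat w+v_\Theta+\sigma D_\Theta E\nu=D_\Theta z^\circ. \tag{2}$$
For $\Theta=\Theta_*$ the right side is $w$, and we drop the subscripts.

(a) We have $\|(I+S)^{-1}\|\le2$, $\|v\|\le1/2$ and $\|D\|\le1+\kappa$. Solving (2) for $\hat w$ gives both moment bounds. When $\sigma=0$, we have $\hat w-w=-(I+S)^{-1}(Sw+v)$ and $\mathbb E\|Sw+v\|^2=r_*(\Psi)^2$. This gives the last claim.

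(b) The noise $\nu$ is independent and centered, so it only increases second moments. For the first claim we may therefore take $\sigma=0$. Then
$$z^\circ=\Psi Y^{-1}\binom w1,\qquad Y=\begin{pmatrix}I+S&v\\0&1\end{pmatrix},\qquad\|Y\|\le1+(1+\kappa)\|\Psi\|\lesssim1 .$$
Thus $\mathbb E\,z^\circ z^{\circ\top}\succeq\Psi\Psi^\top/\|Y\|^2$.

For the second claim, condition on the history through $z^\circ_{h-1}$. Then $z^\circ_h$ is a constant plus $(w_{h-1},\,Gw_{h-1}+\sigma\nu_h)$, where $\|G\|\le\gamma$. The inverse of this linear map of $(w_{h-1},\nu_h)$ has norm at most $(\gamma+2)/\sigma$. So the conditional covariance is at least $\sigma^2I/(\gamma+2)^2$. ∎

**Lemma 2 (Guard).** Suppose that $\Psi\in\mathcal P$ is the null plan, or that $r_\Theta(\Psi)\le1/2$ for some $\|\Theta\|\le\kappa$. Run $(\Psi,\sigma)$ with the guard.

(a) $\mathbb E\|z\|^2\lesssim\Lambda$.

(b) If $r_*(\Psi)\le1/2$, the guard fires with probability at most $1/N$ and changes the expected cost by at most $1/N$.

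(c) Let $\mu(\Delta)=\mathbb E\min\{1,\sum_h\|\Delta z_h\|^2\}$. Then $\|\Delta\|_\Psi^2\lesssim\mu(\Delta)$. If $\sigma>0$, then also
$$H\|\Delta\|_F^2\le\kappa^{O(1)}(\sigma^{-2}+nH)\,\mu(\Delta).$$

*Proof.* (a) Suppose $\|z_t\|\le\rho$ for all $t<h$. Then $\|x_h\|\le\kappa\rho+\|w_{h-1}\|$. The null plan has $u_h=\sigma\nu_h$. For any other plan, consider the first $h$ block rows of (2) with the given $\Theta$. Their right side involves only $z_1,\dots,z_{h-1}$ and $x_h$, and the corresponding principal submatrix of $I+S_\Theta$ has an inverse of norm at most $2$. This bounds $\hat w_0,\dots,\hat w_{h-1}$. In either case,
$$\|z_h\|\lesssim1+\|w_{h-1}\|+\|\nu\|.$$
If the guard fires at $h$, the conditional expectation of $\sum_{t>h}\|z_t\|^2$ is at most $(\kappa d)^{O(1)}\Lambda(1+\|z_h\|^2)$. Summing over $h$ proves (a).

(b) Let $\mathcal E$ be the firing event. By the last bound and Cauchy–Schwarz, the expected costs differ by at most
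$$(\kappa dH)^{O(1)}\Lambda\,\mathbb E[\mathbf 1_{\mathcal E}(1+\|z^\circ\|^2)]\le(\kappa dH)^{O(1)}\Lambda\sqrt{\Pr(\|z^\circ\|>\rho)} .$$
Lemma 1(a) and Gaussian concentration make both this quantity and $\Pr(\mathcal E)$ at most $1/N$.

(c) Every Gaussian vector $X$ satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. By the Paley–Zygmund inequality, $\|X\|^2\ge\frac12\mathbb E\|X\|^2$ with probability at least $1/12$.

If $\Pr(\mathcal E)\le1/24$, apply this to $X=(\Delta z_h^\circ)_h$ and intersect with $\mathcal E^c$. Otherwise, apply it conditionally to the step after firing, at which $z_{h+1}$ is Gaussian with covariance $I$. In both cases,
$$\mu(\Delta)\ge\frac1{576}\min\Big\{1,\ \sum_h\mathbb E\|\Delta z^\circ_h\|^2,\ \|\Delta\|_F^2\Big\}.$$
Now use Lemma 1(b), inequality (1), and $\|\Delta\|_F^2\le4\kappa^2n$. ∎

Every plan run by Algorithm 1 meets the hypothesis of Lemma 2. Let $\delta_*=\kappa^{-C}H^{-1/2}$ for a large $C$. Let $\mathbb E_j$ denote expectation over the history and a fresh pair $(c,\Psi)$ from the proposal distribution of epoch $j$. Put $\|\Delta\|_\bot=0$.

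**Lemma 3 (Audit).**

(a) A fit $\hat f$ on a segment of length $k$ in epoch $j$ satisfies $\mathbb E_j\|\hat f(c)-f_*(c)\|_\Psi^2\lesssim\zeta/k$.

(b) Let $\beta\ge0$. Suppose that whenever $\|\Theta-\Theta_*\|_F\le\delta_*$, the plan $\Psi^{\rm fb}=\Psi^{\rm fb}(c,\Theta)$ has $r_*(\Psi^{\rm fb})\le1/2$ and $R^\circ(\Psi^{\rm fb},\sigma_*)\le\beta$. Then the guard fires $\lesssim\zeta$ times in expectation, and
$$\mathrm{Reg}\le\sum_j2^{j+2}\,\mathbb E_j\Big[R^\circ(\Psi,\sigma_j)_+\mathbf 1\{\Psi\ne\bot,\ r_*(\Psi)\le\tfrac12\}+\beta\,\mathbf 1\{\Psi=\bot\text{ or }r_*(\Psi)>\tfrac18\}\Big]+\mathrm{poly}\cdot\Lambda\zeta ,$$
where the sum is over the epochs that are started, all of which have $2^j\le2N$.

*Proof.* Given the earlier history, the episodes of a segment are independent and identically distributed. Let $\Delta=\hat f(c)-f_*(c)$. Since $\sigma_*^{-2}\lesssim1$, Assumption 1 and Lemma 2(c) give
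$$\mathbb E_j\big[\mathbf 1_{\rm accept}\|\Delta\|_\Psi^2+\mathbf 1_{\rm reject}\|\Delta\|_F^2\big]\lesssim\zeta/k, \tag{3}$$
where acceptance is decided by that segment's auditor. Together with (1), this proves (a).

For (b), call an episode *exceptional* if either

- $\|f^A(c)-f_*(c)\|_\Psi>1/8$, or
- it is rejected and $\|f^F(c)-f_*(c)\|_F>\delta_*$.

In block $b\ge1$, the auditor was fitted on $2^{b-1}$ episodes of the same epoch. By (a) and Markov's inequality, the first event has probability $\lesssim\zeta/2^b$. The block has fewer than $2^{b+1}$ episodes.

In segment $s\ge1$, the estimate $f^F$ was fitted on $2^{s-1}$ episodes with the same proposal distribution and the same auditor. By (3), the second event has probability $\lesssim\zeta/2^s$.

The cases $b=0$ and $s=0$ each involve a single episode. There are $O(\log^3N)$ segments, so the expected number of exceptional episodes is $\lesssim\zeta$. Being exceptional is determined before the episode's noise is drawn, so each such episode has conditional regret $\lesssim\Lambda$ by Lemma 2(a).

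Now consider an episode that is not exceptional. If it is accepted, (1) gives $r_*(\Psi)\le3/8$. If it is rejected, then $\Psi=\bot$ or $r_*(\Psi)>1/8$, and the hypothesis on the fallback applies. Lemma 2(b) accounts for the guard in both cases. Finally, epoch $j$ has fewer than $2^{j+2}$ episodes. ∎

The next lemma is a finite-horizon form of the perturbation bounds of Mania et al. (2019) and Simchowitz and Foster (2020).

**Lemma 4.** In Model I, let $\|\Theta\|\le\kappa$ and $\Delta=\Theta-\Theta_*$.

(a) If $\|\Delta\|\le\kappa^{-C}$, then $\Theta$ is admissible.

(b) If $\Theta$ is admissible, then $\Psi(\Theta)\in\mathcal P$. If also $r_*(\Psi(\Theta))\le1/2$, then
$$R^\circ(\Psi(\Theta),\sigma)\le\kappa^{O(1)}H(\|\Delta\|_F^2+m\sigma^2).$$

*Proof.* Stars mark the Riccati quantities of $\Theta_*$. Suppose that a system has $P_h\preceq pI$ for all $h$. Then $I+K_h^\top K_h\preceq P_h$ and $L_h^\top P_{h+1}L_h\preceq(1-1/p)P_h$. Its noiseless optimal trajectories therefore satisfy
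$$\|z_t\|^2\le p(1-1/p)^{t-h}\|x_h\|^2,\qquad h\le t\le H. \tag{4}$$

(a) Let $M_h$ be the cost-to-go matrices of the gains $K_h^*$ on $\Theta$. If $M_{h+1}\preceq2P^*_{h+1}$, then
$$M_h\preceq Q+K_h^{*\top}RK_h^*+2L_h^{*\top}P^*_{h+1}L^*_h+\kappa^{O(1)}\|\Delta\|I\preceq2P_h^*,$$
because $Q\succeq I$. By backward induction, $P_h\preceq M_h\preceq2\kappa I$.

(b) Summing (4) over block diagonals with $p=2\kappa$ gives $\|\Phi\|\le4\kappa\sqrt{2\kappa}\le\gamma$. Also $\varphi=0$.

The first-order condition $RK_h+B^\top P_{h+1}L_h=0$ shows that, for every $K'$,
$$P_h=Q+K_h^\top RK'+L_h^\top P_{h+1}(A+BK').$$
Use this with $K'=K_h^*$, and use the transposed identity for $\Theta_*$ with $K'=K_h$. Subtracting gives
$$P_h-P_h^*=L_h^\top(P_{h+1}-P^*_{h+1})L_h^*+L_h^\top P_{h+1}\Delta\binom I{K_h^*}+\binom I{K_h}^{\!\top}\Delta^\top P^*_{h+1}L_h^* .$$
The last two terms have Frobenius norm at most $\kappa^{O(1)}\|\Delta\|_F$. Unrolling the recursion and applying (4) to both systems gives $\|P_h-P_h^*\|_F\le\kappa^{O(1)}\|\Delta\|_F$. Since $R\succeq I$, the formula for the gains then gives $\|K_h-K_h^*\|_F\le\kappa^{O(1)}\|\Delta\|_F$.

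By completing squares, the regret of any policy in one episode equals
$$\sum_h\mathbb E\,(u_h-K_h^*x_h)^\top(R+B_*^\top P^*_{h+1}B_*)(u_h-K_h^*x_h). \tag{5}$$
Running $(\Psi(\Theta),\sigma)$ plays $u_h=K_hx_h+\sigma\nu_h$. Its states are centered and have covariance at most $\kappa^{O(1)}I$ by Lemma 1(a). Substituting in (5) proves the claim. ∎

### A.2 Proof of Theorem 1

Since $r_\Theta(\Psi(\Theta))=0$, Lemma 4 and (1) show that the hypothesis of Lemma 3(b) holds with $\beta=\kappa^{O(1)}$.

Let $\Delta_j=f^P(c)-f_*(c)$ in epoch $j$. If $\Psi=\bot$ or $r_*(\Psi)>1/8$, then $H\|\Delta_j\|_F^2\ge\kappa^{-O(1)}$, by Lemma 4(a) and (1). Hence the $j$-th summand in Lemma 3(b) is at most
$$\kappa^{O(1)}\,2^jH\big(\mathbb E\|\Delta_j\|_F^2+m\sigma_j^2\big).$$
For $j=0$ this is $\lesssim1$. For $j\ge1$, the planner was fitted on $2^{j-1}$ episodes, each run with noise level at least $\sigma_{j-1}$. Assumption 1 and Lemma 2(c) give
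$$2^jH\,\mathbb E\|\Delta_j\|_F^2\le\kappa^{O(1)}(\sigma_{j-1}^{-2}+nH)\zeta .$$
By the choice of $\sigma_j$, the summand is at most $\kappa^{O(1)}(\sqrt{mH2^j\zeta}+dH\zeta)$. Summing over $2^j\le2N$ proves the regret bound. There is one oracle call per segment. ∎

### A.3 Proof of Proposition 2

Let $q_k(f)$ be proportional to $e^{-\mathcal L/8}$, where $\mathcal L$ is the total squared prediction error of $f$ before episode $k$. Put $\Theta_k=\mathbb E_{f\sim q_k}f(c_k)$. If $\Theta_k$ is admissible, run $\Psi(\Theta_k)$ with
$$\sigma^2=\min\{\sigma_*^2,\sqrt{\log|\mathcal F|/(mT)}\}.$$
Otherwise run the null plan with noise level $\sigma_*$. Use the guard in both cases.

Let $\mu_k(f)$ be the quantity in Lemma 2(c) for $\Delta=f(c_k)-f_*(c_k)$, conditional on the past and $c_k$. With $X_i$ as in Appendix D, set $Z_k=\sum_f\exp(-\sum_{i<k}X_i(f)/8)$. Inequality (7) there and Jensen's inequality give
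$$\mathbb E\log(Z_{k+1}/Z_k)\le-\mathbb E\,\mathbb E_{q_k}\mu_k(f)/19.$$
Since $Z_1=|\mathcal F|$ and $Z_{N+1}\ge1$, we obtain $\sum_k\mathbb E\,\mathbb E_{q_k}\mu_k(f)\le19\log|\mathcal F|$.

The left sides in Lemma 2(c) are convex in $\Delta$, so both bounds pass to $\Delta_k=\Theta_k-f_*(c_k)$. By Lemma 4(a) and (1), the expected number of episodes in which $\Theta_k$ is inadmissible or $r_*(\Psi(\Theta_k))>1/2$ is $\lesssim\log|\mathcal F|$. Each has regret $\lesssim\Lambda$. By Lemmas 2 and 4(b), the remaining episodes contribute at most
$$\kappa^{O(1)}\big(Tm\sigma^2+(\sigma^{-2}+nH)\log|\mathcal F|\big)+1.$$
The choice of $\sigma$ completes the proof. ∎

## B Proof of Theorem 2

### B.1 The Leading Term

We use systems with a nearly vanishing input matrix, as in Cassel et al. (2020). Take $n=1$, since extra coordinates with zero dynamics change nothing. Let $Q=1$, $R=I$ and $A=1/2$. In context $c$, let $B=\delta s_c^\top$, where $s_c\in\{\pm1\}^m$ and $\delta^4=M/(24T)$. Then $m\delta^2\le1$ and $1\le P_h\le4/3$. The optimal gains are $K_h=-\lambda_h\delta s_c$, where $\lambda_H=0$ and
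$$\lambda_h=\frac{P_{h+1}}{2(1+P_{h+1}m\delta^2)}\in[1/4,\,2/3],\qquad h<H.$$
These numbers do not depend on the signs.

Let $\bar R$ be the regret averaged over uniformly random signs. We may assume $\bar R\le\min\{T,\ mM/(16\delta^2)\}$, since both quantities are $\Omega(m\sqrt{MT})$. The optimal total cost is at most $4T/3$, so $\mathbb E\sum x_h^2\le3T$. By (5),
$$\mathbb E\sum\|u_h\|^2\le2\bar R+\tfrac83m\delta^2T .$$
Flipping $s_{c,i}$ changes the law of the interaction by a KL divergence of $2\delta^2\,\mathbb E_s\sum u_{h,i}^2$, where the sum is over steps with context $c$. The average of this divergence over $(s,c,i)$ is at most
$$\frac{4\delta^2\bar R}{mM}+\frac{16\delta^4T}{3M}\le\frac12 .$$
By Pinsker's inequality, the average total variation distance is at most $1/2$.

Let $X_c=\sum x_h^2$, summed over steps with context $c$ and $h<H$. By Chebyshev's inequality, context $c$ occurs at least $N/(2M)\ge20$ times with probability at least $0.9$. On that event the sum has at least $T/(4M)$ terms. Each term has $|x_h|\ge1/2$ with conditional probability at least $0.6$. By Hoeffding's inequality, at least a quarter of them do so with probability at least $0.99$. Hence $X_c\ge T/(64M)$ with probability at least $3/4$, under every $s$.

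Over the same steps, let $Y_{c,i}(s)=\sum(u_{h,i}+\lambda_h\delta s_{c,i}x_h)^2$. If $s'$ is $s$ with entry $(c,i)$ flipped, then $Y_{c,i}(s)+Y_{c,i}(s')\ge\delta^2X_c/8$ pointwise. Therefore
$$\mathbb E_sY_{c,i}(s)+\mathbb E_{s'}Y_{c,i}(s')\ge\frac{\delta^2T}{512M}\Big(\frac34-\mathrm{TV}(\mathbb P_s,\mathbb P_{s'})\Big).$$
By (5), the regret under $s$ is at least $\sum_{c,i}\mathbb E_sY_{c,i}(s)$. Averaging gives $\bar R\ge m\delta^2T/4096=\Omega(m\sqrt{MT})$. ∎

### B.2 The Stabilization Term

We adapt the random-matrix argument of Chen and Hazan (2021). Let $Q=R=B=I$ and $A=4U$, with $U$ orthogonal. The feedback $u=-Ax$ shows that $P_h\preceq17I$. Put $t=\lfloor n/100\rfloor$.

First let $U$ be Haar distributed, and consider one episode. Let $x_h^\perp$ be the component of $x_h$ orthogonal to $x_1,\dots,x_{h-1}$. For $h<t$, condition on all noise, on the learner's randomness, and on $Ux_1,\dots,Ux_{h-1}$. Then $x_{h+1}=4Ux_h^\perp+v$ for a determined vector $v$. The direction of $Ux_h^\perp$ is uniform in a subspace of dimension at least $n-t$.

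By concentration on the sphere, the projection of this direction onto $\operatorname{span}(x_1,\dots,x_h,v)$ has norm at most $1/2$, except with probability $e^{-\Omega(n)}$. In that case $\|x_{h+1}^\perp\|\ge2\|x_h^\perp\|$. So for large $n$, we have $\max_{h\le t}\|x_h\|\ge2^{t-1}$ with probability at least $1/2$.

Now round $U$ to a $2^{-n}$-net of the orthogonal group in operator norm, of size at most $2^{2n^3}$. Stop the episode at step $t$, or earlier if the state norm reaches $2^{t-1}$. The stopped laws before and after rounding have KL divergence at most $8t\,4^{t-n}$. The event therefore has probability at least $1/4$ under the rounded prior.

The first $t$ terms of (5) sum to at least $\sum_{h\le t}\mathbb E\|x_h\|^2-17n(t+1)$, and the other terms are nonnegative. So the episode has regret $2^{\Omega(n)}$.

Finally, give each context an independent rounded matrix. This bound applies to the first visit to each context, and all other episodes have nonnegative regret. At least $M/2$ contexts are visited in expectation. ∎

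## C Proof of Theorem 3

### C.1 Supporting Lemmas

Fix a context. Let $F=F_{\Theta_*}$ and $g=F-\min_{\mathcal P}F$. Let $q=dH(nH+1)$ be the number of entries of a plan.

**Lemma 5.** If $r_*(\Psi)\le1/2$, then $R^\circ(\Psi,0)\le g(\Psi)$. If $r_*(\Psi)>1/8$, then $g(\Psi)\ge1$.

*Proof.* We have $\min F\le C_*(c)$, and the episode cost is $\sqrt H$-Lipschitz in $z$. If $r_*(\Psi)\le1/2$, Lemma 1(a) bounds the unguarded cost by $J(\Psi)+2\kappa\sqrt H\,r_*(\Psi)\le F(\Psi)$. This proves the first claim.

For the second, $|J(\Psi)-J(\Psi')|\le\sqrt H\|\Psi-\Psi'\|_F\le L/16$ on $\mathcal P$. Hence $g(\Psi)\ge Lr_*(\Psi)-L/16$. ∎

**Lemma 6 (Design).** The construction of $p_j$ stops after $\lesssim1$ iterations, and $\mathbb E_{p_j}g_j\le\varepsilon_j$. The final matrix $V_j$ satisfies, for all $\Psi\in\mathcal P$ and all $\Delta$,
$$b_{V_j}(\Psi)\le2q\Big(1+\frac{g_j(\Psi)}{\varepsilon_j}\Big),\qquad\|\Delta V_j^{1/2}\|_F^2\lesssim\frac{\|\Delta\|_F^2}N+\mathbb E_{\Psi'\sim p_j}\|\Delta\|_{\Psi'}^2 .$$

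*Proof.* Each added matrix $W$ has $\operatorname{tr}(V^{-1}W)\ge1$, so it at least doubles $\det V$. Also $\operatorname{tr}W\le\kappa^2H(n+1)$. After $k$ additions,
$$2^k\le\big(1+kN\kappa^2H(n+1)\big)^d,$$
which forces $k\lesssim1$. The list is nonempty, since initially some entry equals $\sqrt N\ge\sqrt2$.

At termination, take the least $l\ge1$ with $a(\Psi)\le2^l$. Every entry of every $V_j^{-1/2}\Psi_h$ has square at most $2^l\le2a(\Psi)$. This bounds the bonus.

Each listed plan is kept with probability $1/(k\,a(\Psi))$. Since $g_j/a\le\varepsilon_j$, the expected gap is at most $\varepsilon_j$. The same probabilities give $V_j\preceq I/N+k\,\mathbb E_{p_j}\sum_h\Psi_h\Psi_h^\top$, which implies the last inequality. ∎

### C.2 Proof of Theorem 3

We construct numbers $e_j(c)\ge0$, unknown to the algorithm, such that
$$|F_j(\Psi)-F(\Psi)|\le g(\Psi)/8+e_j\qquad\text{for all }\Psi\in\mathcal P. \tag{6}$$
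By (1), we can take $e_0\lesssim1$. Inequality (6) implies $|\min F_j-\min F|\le e_j$, and hence
$$g_j\le\tfrac98g+2e_j,\qquad g\le\tfrac87(g_j+2e_j).$$

Let $\Delta$ be the planner's error in epoch $j+1$. We split its effect into a squared-norm bonus and a context-dependent error, as in Deng et al. (2024); see also Xu and Zeevi (2020). By (1), the AM–GM inequality and Lemma 6,
$$\begin{aligned}|F_{j+1}(\Psi)-F(\Psi)|&\le L\,\|\Delta V_j^{1/2}\|_F\sqrt{b_{V_j}(\Psi)}\\&\le\frac{\varepsilon_j}{32q}\,b_{V_j}(\Psi)+\frac{8qL^2}{\varepsilon_j}\|\Delta V_j^{1/2}\|_F^2\\&\le\frac{\varepsilon_j+g_j(\Psi)}{16}+\frac{8qL^2}{\varepsilon_j}\|\Delta V_j^{1/2}\|_F^2 .\end{aligned}$$
The last term does not depend on $\Psi$. So (6) holds at $j+1$ with
$$e_{j+1}=\frac{e_j}8+\varepsilon_j+\frac{8qL^2}{\varepsilon_j}\|\Delta V_j^{1/2}\|_F^2 .$$

The new planner was fitted on $2^j$ episodes of epoch $j$. Lemmas 3(a) and 6 give $\mathbb E\|\Delta V_j^{1/2}\|_F^2\lesssim\zeta/2^j=\varepsilon_j^2$. Therefore
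$$\mathbb Ee_{j+1}\le\mathbb Ee_j/8+\mathrm{poly}\cdot\varepsilon_j .$$
Since $\varepsilon_0\ge1$ and $\varepsilon_{j+1}=\varepsilon_j/\sqrt2$, it follows that $\mathbb Ee_j\lesssim\varepsilon_j$ uniformly in $j$. Consequently,
$$\mathbb E_j\,g(\Psi)\le\tfrac87(\varepsilon_j+2\,\mathbb Ee_j)\lesssim\varepsilon_j .$$

It remains to check the fallback. If $\|\Theta-\Theta_*\|_F\le\delta_*$, then (1) gives $|r_\Theta-r_*|\le1/4$ on $\mathcal P$. Some plan has $r_*=0$, so the minimizer of $r_\Theta$ has $r_\Theta\le1/4$ and $r_*\le1/2$. By Lemma 1(a), the hypothesis of Lemma 3(b) holds with $\beta\lesssim1$. Lemmas 3(b) and 5 now give
$$\mathrm{Reg}\lesssim\sum_j2^j\,\mathbb E_j\,g(\Psi)+\Lambda\zeta\lesssim\sqrt{N\zeta}+\Lambda\zeta .$$

Each iteration of the design solves $2q$ convex programs per level. There are logarithmically many levels, because $g_j\lesssim1$ and $\varepsilon_j\ge(2N)^{-1/2}$. ∎

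## D Least Squares Guarantee

This is the standard exponential-moment argument, included because trajectories may be unbounded. For one episode and $\Delta=f(c)-f_*(c)$, let
$$W=\sum_h\|\Delta z_h\|^2,\qquad Y=\sum_h\langle\Delta z_h,w_h\rangle,\qquad\mu(f)=\mathbb E\min\{1,W\}.$$
The excess squared loss of $f$ over $f_*$ is $X(f)=W-2Y$. The Gaussian exponential martingale gives $\mathbb Ee^{Y/2-W/8}\le1$. By Cauchy–Schwarz and the inequality $1-e^{-W/8}\ge\min\{1,W\}/9$,
$$\mathbb Ee^{-X(f)/8}\le\big(\mathbb Ee^{-W/8}\big)^{1/2}\le e^{-\mu(f)/18}. \tag{7}$$
For $k$ independent episodes and a finite set $\mathcal F_0\subseteq\mathcal F$, it follows that
$$\mathbb E\sum_{f\in\mathcal F_0}\exp\Big(\frac{k\mu(f)}{18}-\frac18\sum_iX_i(f)\Big)\le|\mathcal F_0| .$$
By Jensen's inequality, every data-dependent $f_0\in\mathcal F_0$ satisfies
$$k\,\mathbb E\mu(f_0)\le18\log|\mathcal F_0|+\tfrac94\,\mathbb E\sum_iX_i(f_0).$$
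The least squares fit $\hat f$ has $\sum_iX_i(\hat f)\le0$. This gives $\zeta=18\log|\mathcal F|$ for a finite class.

For an infinite class, let $\mathcal F_0$ be an $\eta$-cover in the norm $\sup_c\|f(c)\|$, and let $f_0$ be the point nearest to $\hat f$. Replacing $\hat f$ by $f_0$ changes $W$ by at most $4\kappa\eta\|z\|^2$ and $Y$ by at most $\eta\sum_h\|z_h\|\|w_h\|$. Our policies have $\mathbb E\|z\|^2\lesssim\Lambda$ by Lemma 2(a). So $\eta=1/(\mathrm{poly}\cdot N\Lambda)$ gives $\zeta=18\log|\mathcal F_0|+1$.

## E Proof of Proposition 1

The construction follows the explore-or-exploit principle of Kearns and Singh (2002). As in Chen and Hazan (2021), it uses large inputs to overwhelm the noise.

In both models, the true Riccati matrices for $Q=R=I$ are at most $\kappa^2I$. In Model I this follows from monotonicity in the costs. In Model II it follows from the block columns of a plan with zero residual.

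Let $\tau=\lceil2\kappa^2\log(2\kappa)\rceil$. Suppose that $h+\tau\le H$. By (4), from any state $x$ there is a sequence of $\tau$ inputs, of total norm at most $\kappa\|x\|$, whose noiseless end state has norm at most $\|x\|/2$. Set
$$G=(4\kappa)^{\tau+1},\qquad\delta=\frac1{2G^2},\qquad\omega=\sqrt n+C\sqrt{H\log G},\qquad s_0=\omega(2G/\delta)^{d+2}.$$

**The policy.** Keep a list of observed pairs $(z_t,x_{t+1})$, initially empty. Let $\mathcal W$ be the span of their first components, and let $\Pi$ be the projection onto $\mathcal W$. Let $\hat\Theta$ interpolate the pairs and vanish on $\mathcal W^\perp$.

Work in windows of $\tau$ steps. At the start of a window, set $s=\max\{s_0,\|x\|\}$. Consider the noiseless trajectories $\hat z_t(u)$ of $\hat\Theta$ from $x$, for input sequences with $\|u\|\le\kappa s$.

- *Explore.* If $\operatorname{dist}(\hat z_t(u),\mathcal W)>G\delta s$ for some $t$ and $u$, play that $u$. Then store the first observed pair with $\operatorname{dist}(z_t,\mathcal W)\ge\delta s$, if there is one.
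- *Exploit.* Otherwise, play the $u$ that minimizes the norm of the predicted end state.

Once $h+\tau>H$, play zero. Both choices above optimize quadratic functions over a ball, which takes polynomial time.

**Analysis.** First assume that all noise vectors have norm at most $\omega$. Within a window, trajectories of any model of norm at most $2\kappa$ stay within norm $Gs$. Also, per-step perturbations of size $e$ move such a trajectory by at most $Ge/(4\kappa)$.

Let $\alpha_i=\|(\hat\Theta-\Theta_*)\Pi\|$ after $i$ pairs have been stored. The new direction is $(z_t-\Pi z_t)/\operatorname{dist}(z_t,\mathcal W)$, so
$$\alpha_i\le(1+G/\delta)\alpha_{i-1}+\omega/(\delta s_0).$$
At most $d$ pairs are stored. Hence $\alpha_i\le\delta/G$ and $\|\hat\Theta\|\le2\kappa$ throughout.

Now fix an input sequence. Suppose that either its true trajectory or its predicted trajectory stays within $\eta s$ of $\mathcal W$, where $\eta\ge\delta$. Along that trajectory, the model error plus the noise is at most $\delta s+\kappa\eta s+\omega\le2\kappa\eta s$ per step. So the two trajectories differ by at most $G\eta s/2$.

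Taking $\eta=\delta$ shows that every exploring window stores a pair. Otherwise the predicted trajectory would stay within $\delta s+G\delta s/2\le G\delta s$ of $\mathcal W$. Thus at most $d$ windows explore.

In an exploiting window, take $\eta=G\delta$. Every prediction is then accurate to within $s/4$, with or without noise. The chosen input leads to a state of norm at most $s/2+s/4+s/4=s$. So $s$ grows only in exploring windows, by a factor of at most $G$ each time. For the initial state $x$, we conclude that
$$\|z_t\|\le G^{d+1}\max\{s_0,\|x\|\}\qquad\text{for all }t.$$

Without the assumption on the noise, we still have $\|z_t\|\le G^{H+1}\max\{s_0,\|x\|,\max_t\|w_t\|\}$. For large $C$, the assumption fails with probability at most $G^{-4H-4}$. Cauchy–Schwarz then gives
$$\mathbb E\sum_t\|z_t\|^2\le G^{O(d)}H^2(1+\|x\|^2).$$
Since $\log G=O(\kappa^2\log^2\kappa)$, the proposition follows. ∎
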